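# Accelerated Gradient Flows and Proximal Splitting Methods of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** França, Robinson and Vidal showed that, for smooth objectives, accelerated variants of the standard proximal algorithms are first-order integrators of the accelerated gradient flow that preserve its steady states. We raise the order from one to any $p$ and also prove convergence on nonsmooth problems. To minimize $F=f+g+w$, our algorithm uses the proximal operators of $f$ and $g$ and the gradient of $w$, each a fixed number of times per step. It has order $p$ when the three gradients are Lipschitz and $F\in C^{p+1}$. The same algorithm converges to a minimizer when $f$ and $g$ are only closed and convex, provided that $w$ is convex with Lipschitz gradient and the optimality conditions have a solution. The bound on the step size $h$ does not depend on $f$ or $g$. With constant damping, the objective and consensus errors of averaged iterates are $\mathcal O(1/t)$ at time $t$. With damping $r/t$, which the algorithm replaces by the constant $h^{1/7}$ after time $(r-1)h^{-1/7}$, a suitable output has errors $\mathcal O(1/t^2+h^{1/7}/t)$. The construction regularizes each proximal term on two different scales.

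## 1 Introduction

Momentum methods in optimization can be viewed as simulations of a damped mechanical system, the accelerated gradient flow

$$\ddot x+\eta(t)\dot x=-\nabla F(x). \tag{1.1}$$

Polyak's method corresponds to *constant damping* $\eta=r>0$, and Nesterov's method to *decaying damping* $\eta=r/t$ with $r\ge3$ [2]. França, Robinson and Vidal [1] extended this view to proximal splitting. Their accelerated versions of ADMM, Davis-Yin [3] and Tseng splitting are first-order integrators of (1.1) when all terms are smooth [1, Theorems 3.3, 3.4, 3.7]. For the last two, they prove that *if* the iterates converge, then the limit yields a steady state [1, Theorems 3.6, 3.8].

This leaves two questions: whether the order can be raised, and whether such an integrator can be guaranteed to converge on the nonsmooth problems for which proximal methods are meant.

Convergence is an issue even at order one, since momentum interacts badly with the spiraling of splitting iterations [4]. For example, let $f$ and $g$ be the indicators of two lines in the plane that meet at angle $\pi/4$. The Douglas-Rachford map has the eigenvalue $\theta=(1+\mathrm i)/2$. With momentum $\gamma$, its characteristic equation is $\zeta^2-(1+\gamma)\theta\zeta+\gamma\theta=0$. At $\gamma=1$ this has the root $\theta+\mathrm i/\sqrt2$, of modulus larger than one. Hence [1, Algorithm 2], where $\gamma=1-rh$, has divergent orbits for all small $h$.

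The closest work addresses parts of these questions.

- Compositions of the flows of the individual terms with real coefficients need negative time steps beyond order two [5, 6].
- High-order Runge-Kutta and presymplectic discretizations of accelerated flows are studied in [7, 8], for smooth objectives.
- For the first-order gradient flow, there are energy-stable schemes of orders two and three that use the proximal operator of the whole energy [9]. There are also high-order implicit-explicit schemes for semilinear problems [10].
- Accelerated splitting methods such as [11, 12] are designed for iteration complexity, and are not shown to integrate (1.1) to high order.

We are not aware of an earlier splitting integrator of (1.1) of order higher than one that is proved to converge with two nonsmooth terms.

### 1.1 Summary of main results

We consider the problem

$$\min_{x\in\mathbb R^d}\ \{F(x)\equiv f(x)+g(x)+w(x)\} \tag{1.2}$$

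under the following standing condition.

**Assumption 1.1.** *The functions $f,g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex. The function $w$ has an $L$-Lipschitz gradient.*

Let $\mathcal C$ be the space of triples $c=(c_f,c_g,c_w)\in(\mathbb R^d)^3$ with $c_f+c_g+c_w=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal C$. We call $(x^\star,c^\star)\in\mathbb R^d\times\mathcal C$ a *critical pair* if

$$c_f^\star\in\partial f(x^\star),\qquad c_g^\star\in\partial g(x^\star),\qquad c_w^\star=\nabla w(x^\star).$$

For convex $w$, the point $x^\star$ then minimizes $F$. A critical pair exists if $F$ has a minimizer and the relative interiors of $\operatorname{dom}f$ and $\operatorname{dom}g$ intersect.

For each $p\ge1$, Algorithm 1 below has the following properties.

- It is an integrator of order $p$ for (1.1), with either damping, when $\nabla f$ and $\nabla g$ are Lipschitz and $F\in C^{p+1}$ (Theorem 3.2).
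- It preserves steady states exactly and has no other limits (Theorem 3.3). This needs no smoothness of $f$ or $g$.
- If $w$ is convex and a critical pair exists, it converges from every initial point (Theorem 4.3), with the rates in Table 1 (Theorems 4.4 and 4.5).

The last two statements hold under a step size bound that does not involve $f$ or $g$.

| | flow (1.1), see [1, Table 1] | Algorithm 1 |
|---|---|---|
| constant damping, convex | $\mathcal O(t^{-1})$ | $\mathcal O(t^{-1})$ |
| decaying damping, convex | $\mathcal O(t^{-2})$ | $\mathcal O(t^{-2}+h^{1/7}t^{-1})$ |
| $r=\sqrt m$, $F$ is $m$-strongly convex | $\mathcal O(e^{-\sqrt m\,t})$ | $\mathcal O(e^{-\kappa\sqrt m\,t})$ |

*Table 1: Rates at time $t$. The first two rows allow both $f$ and $g$ to be nonsmooth, and concern the objective and consensus errors of the output defined in Section 4.2. The last row concerns $\|x-x^\star\|^2$ and assumes that $\nabla f$ is $L$-Lipschitz. The constant $\kappa>0$ depends only on the chosen Runge-Kutta method.*

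Some term of order $1/t$ is needed in the second row. For two Lipschitz convex functions in high dimension, no deterministic method can guarantee an error $o(1/k)$ after $k$ proximal queries [13]. Accordingly, the algorithm follows the damping $r/t$ up to time $(r-1)h^{-1/7}$ and uses a small constant damping afterwards. On a fixed time interval this change disappears for small $h$.

### 1.2 Basic building blocks

For a proper, closed, convex $\varphi$ and $\lambda>0$, let $\varphi_\lambda$ be its Moreau envelope and define

$$R^\varphi_\lambda(x,c)\equiv\nabla\varphi_\lambda(x+\lambda c)=c+\lambda^{-1}\big(x-\operatorname{prox}_{\lambda\varphi}(x+\lambda c)\big). \tag{1.3}$$

The following facts are standard [14]. We have $a=R_\lambda^\varphi(x,c)$ if and only if $a\in\partial\varphi(x-\lambda(a-c))$. Since $\nabla\varphi_\lambda$ is $\lambda^{-1}$-Lipschitz,

$$\|R^\varphi_\lambda(x,c)-R^\varphi_\lambda(x',c')\|\le\lambda^{-1}\|x-x'\|+\|c-c'\|. \tag{1.4}$$

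For fixed $x$, put $\ell(a)\equiv\inf_u\{\varphi(u)+\langle a,x-u\rangle\}$. Then $a=R^\varphi_\lambda(x,c)$ maximizes the $\lambda$-strongly concave function $\ell(\cdot)-\frac\lambda2\|\cdot-c\|^2$, and

$$\varphi_\lambda(x+\lambda c)-\tfrac\lambda2\|c\|^2=\ell(a)-\tfrac\lambda2\|a-c\|^2\ \ge\ \ell(c)+\tfrac\lambda2\|a-c\|^2. \tag{1.5}$$

Thus $R^\varphi_\lambda(x,\cdot)$ is a dual proximal point step [15].

We also need an explicit Runge-Kutta method of order $p$, with $S$ stages and coefficients $\alpha_{jl}$, whose weights and nodes satisfy

$$\beta_j\ge0,\qquad \textstyle\sum_j\beta_j=1,\qquad \tau_j=\sum_{l<j}\alpha_{jl}\in[0,1]. \tag{1.6}$$

Such methods exist for every $p$ [16, 17]. Take the Gauss collocation method with $\lceil p/2\rceil$ nodes, which has positive weights and order at least $p$. Replace its implicit equations by $p-1$ Picard sweeps started at the current point. After $n$ sweeps the stages have error $\mathcal O(h^{n+1})$, so the resulting explicit method has order $p$. It satisfies (1.6) with $S=1+(p-1)\lceil p/2\rceil$. We fix one method satisfying (1.6) from now on.

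### 1.3 Outline

Section 2 introduces a regularized vector field. Section 3 discretizes it and proves the results on order and steady states. Section 4 treats convergence and rates for nonsmooth problems.

## 2 Balanced Regularization on Two Scales

Let $\mu\le\nu$ be positive and let $N\ge1$ be an integer. Given $x\in\mathbb R^d$ and $c\in\mathcal C$, define for $\varphi\in\{f,g\}$

$$b_\varphi^{(0)}=c_\varphi,\qquad b_\varphi^{(n)}=R^\varphi_{N\nu}\big(x,b_\varphi^{(n-1)}\big),\qquad b_\varphi=b_\varphi^{(N)},\qquad a_\varphi=R^\varphi_\mu(x,b_\varphi). \tag{2.1}$$

For the third term, set $a_w=b_w=\nabla w(x)$. We write

$$\delta=b-c,\qquad e=a-b,\qquad y_\varphi=x-\nu\delta_\varphi,\qquad s=\sum_\varphi a_\varphi=\sum_\varphi(\delta_\varphi+e_\varphi), \tag{2.2}$$

where sums run over $\varphi\in\{f,g,w\}$. The vector $s$ will replace $\nabla F(x)$.

The two scales have separate roles. For smooth $\varphi$, the predictor $b_\varphi$ approximates $\nabla\varphi(x)$ to high order. It need not be a gradient field, however, so it could pump energy into (1.1). The force $a_\varphi$ is the gradient of a Moreau envelope, evaluated at $x+\mu b_\varphi$. The shift removes the bias of the envelope. When $\mu\ll\nu^2$, the shift varies so slowly that the damping absorbs its effect on the energy.

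Several ingredients have precedents. The triple $c$ acts as the balance coefficient of [18, 1]. For quadratic $\varphi$ and $c=0$, the predictor is a Singly TASE operator applied to the gradient, and stabilizing explicit Runge-Kutta methods in this way is the idea of [19, 20]. Tying a Yosida parameter to the damping is done in [21, 22]. What we add is the two-scale force (2.1) and its analysis.

Define the potentials

$$U_\varphi=\varphi_\mu(x+\mu b_\varphi)-\tfrac\mu2\|b_\varphi\|^2\quad(\varphi\in\{f,g\}),\qquad U_w=w(x),\qquad U=\textstyle\sum_\varphi U_\varphi .$$

Apart from the shift, these are the terms of a proximal augmented Lagrangian [23].

**Lemma 2.1.** *Let $\nu L\le1$. For each $\varphi\in\{f,g,w\}$, the changes caused by increments $\Delta x$ and $\Delta c$ satisfy*

$$\|\Delta b_\varphi\|\le\nu^{-1}\|\Delta x\|+\|\Delta c_\varphi\|,\qquad \|\Delta a_\varphi\|\le\mu^{-1}\|\Delta x\|+\|\Delta b_\varphi\|. \tag{2.3}$$

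*Moreover, for every $u$,*

$$\varphi(y_\varphi)+\nu\langle c_\varphi,\delta_\varphi\rangle+\tfrac\nu2\|\delta_\varphi\|^2+\tfrac\mu2\|e_\varphi\|^2\ \le\ U_\varphi\ \le\ \varphi(u)+\langle a_\varphi,x-u\rangle, \tag{2.4}$$

*where the last inequality for $\varphi=w$ requires that $w$ be convex.*

*Proof.* The bounds (2.3) follow from (1.4) and $L\le\nu^{-1}\le\mu^{-1}$.

Let $\varphi\in\{f,g\}$ and drop the subscript. We use the usual telescoping argument for proximal point iterations [24]. Put $y^{(n)}=x-N\nu(b^{(n)}-b^{(n-1)})$. Since $b^{(n)}\in\partial\varphi(y^{(n)})$,

$$\ell(b^{(n)})=\varphi(y^{(n)})+N\nu\langle b^{(n)},b^{(n)}-b^{(n-1)}\rangle\ge\varphi(y^{(n)})+\tfrac{N\nu}2\big(\|b^{(n)}\|^2-\|b^{(n-1)}\|^2\big).$$

By (1.5), $\ell(b^{(n)})$ is nondecreasing in $n$. The mean of $y^{(1)},\dots,y^{(N)}$ is $y$. Averaging and using convexity gives

$$\ell(b)\ge\varphi(y)+\nu\langle c,\delta\rangle+\tfrac\nu2\|\delta\|^2. \tag{2.5}$$

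Applying (1.5) with $\lambda=\mu$ gives $\ell(b)+\frac\mu2\|e\|^2\le U_\varphi\le\ell(a)$. This proves (2.4) for $f$ and $g$.

For $w$ we have $e_w=0$, and the descent lemma gives

$$w(y_w)\le w(x)-\nu\langle b_w,\delta_w\rangle+\tfrac\nu2\|\delta_w\|^2.$$

This is the first inequality in (2.4). The second is convexity. ∎

## 3 Proximal Algorithms of Arbitrary Order

### 3.1 The algorithm and its order

Let $\sigma(t)>0$ and $z=x+\sigma\dot x$. When $\eta=(1+\dot\sigma)/\sigma$, equation (1.1) is equivalent to

$$\dot x=(z-x)/\sigma,\qquad \dot z=-\sigma\nabla F(x). \tag{3.1}$$

We choose $\sigma$, a time scale $T$, an initial time $t_0$ and a transition time $t_*$ as follows:

$$\begin{array}{lllll}
\text{constant damping:}& T=1/r,& \sigma(t)=T,& t_0=0,& t_*=0;\\[2pt]
\text{decaying damping:}& T=h^{-1/7},& \sigma(t)=\min\{t/(r-1),T\},& t_0>0,& t_*=(r-1)T.
\end{array}$$

In the second case, $\eta=r/t$ before $t_*$ and $\eta=1/T$ after it. In both cases $\sigma$ is nondecreasing and $\frac12$-Lipschitz, and $\sigma(t)=T$ for $t\ge t_*$.

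For a constant $\varepsilon\in(0,1]$, set

$$\mu=hT/\varepsilon,\qquad \nu=T\sqrt\mu/\varepsilon,\qquad N=4p. \tag{3.2}$$

We apply the Runge-Kutta method to the state $X=(x,z,c)$ and the field

$$V(t,X)=\Big(\frac{z-x}{\sigma(t)},\ -\sigma(t)s,\ \frac{\sigma(t)}{4T^2}\Pi\delta\Big). \tag{3.3}$$

Written out, with $t_k=t_0+kh$, this is the following method.

> **Algorithm 1** Accelerated proximal splitting of order $p$ for problem (1.2).
>
> Choose $h$, $\varepsilon$ and the damping. Initialize $x_0$, $z_0=x_0+\sigma(t_0)v_0$ and $c_0\in\mathcal C$.
>
> **for** $k=0,1,\dots$ **do**
> - **for** $j=1,\dots,S$ **do**
>   - $(x,z,c)\leftarrow X_k+h\sum_{l<j}\alpha_{jl}V^l$
>   - for $\varphi\in\{f,g\}$: set $b_\varphi\leftarrow c_\varphi$, repeat $N$ times $b_\varphi\leftarrow R^\varphi_{N\nu}(x,b_\varphi)$, then set $a_\varphi\leftarrow R^\varphi_\mu(x,b_\varphi)$
>   - $a_w\leftarrow b_w\leftarrow\nabla w(x)$
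>   - $V^j\leftarrow$ the vector (3.3) at time $t_k+\tau_jh$
> - $X_{k+1}\leftarrow X_k+h\sum_j\beta_jV^j$

A few features deserve mention.

- Each step evaluates each proximal operator $S(N+1)$ times and $\nabla w$ a total of $S$ times. The loops for $f$ and $g$ are independent.
- There is no line search, restart or acceptance test. For constant damping, the algorithm iterates one fixed map.
- The balance coefficient stays in $\mathcal C$, and $c_0=0$ is always allowed.

The results on steady states and convergence use the following condition.

**Assumption 3.1.** *The constant $\varepsilon$ is at most $\varepsilon_0$, a positive number that depends only on the Runge-Kutta coefficients, and*

$$h\le\varepsilon^3T,\qquad \nu L\le1,\qquad \mu\le\sigma(t_0)^2,\qquad t_0\le t_*. \tag{3.4}$$

The number $\varepsilon_0$ is fixed by finitely many smallness requirements in the proofs below. For constant damping, (3.4) reads

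$$h\le\varepsilon^3\min\{1/r,\ r^3/L^2\}.$$

For decaying damping, $\mu=h^{6/7}/\varepsilon$ and $\nu=\varepsilon^{-3/2}h^{2/7}$. Then (3.4) holds for all $h$ below a threshold that depends only on $\varepsilon$, $r$, $t_0$ and $L$.

**Theorem 3.2.** *Fix $\varepsilon$ and $t_{\rm end}>t_0$. Suppose that $\nabla f$ and $\nabla g$ are Lipschitz and that $F\in C^{p+1}$. Then Algorithm 1 is an integrator of order $p$ for (1.1), with either damping. More precisely, as $h\to0$:*

*(i) the local error in $(x,z)$ is $\mathcal O(h^{p+1})$, uniformly for $t\in[t_0,t_{\rm end}]$ and $X$ in bounded sets;*

*(ii) for any $c_0\in\mathcal C$, the solution of (1.1) with $x(t_0)=x_0$ and $\dot x(t_0)=v_0$ satisfies*

$$\max_{t_k\le t_{\rm end}}\ \Big(\|x_k-x(t_k)\|+\Big\|\frac{z_k-x_k}{\sigma(t_k)}-\dot x(t_k)\Big\|\Big)=\mathcal O(h^p).$$

*Proof.* For small $h$, the function $\sigma$ equals $1/r$ or $t/(r-1)$ on $[t_0,t_{\rm end}+1]$, so (3.1) is exactly (1.1) there.

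Let $K$ be a Lipschitz constant of $\nabla f$ and $\nabla g$. For $\varphi\in\{f,g\}$ we have

$$R^\varphi_\lambda(x,c)=\nabla\varphi(\operatorname{prox}_{\lambda\varphi}(x+\lambda c)),\qquad x=\operatorname{prox}_{\lambda\varphi}(x+\lambda\nabla\varphi(x)).$$

Hence $\|R^\varphi_\lambda(x,c)-\nabla\varphi(x)\|\le\lambda K\|c-\nabla\varphi(x)\|$. Iterating,

$$\|b_\varphi-\nabla\varphi(x)\|\le(N\nu K)^N\|c_\varphi-\nabla\varphi(x)\|,\qquad \|a_\varphi-\nabla\varphi(x)\|\le\mu K\|b_\varphi-\nabla\varphi(x)\|.$$

For both dampings, $\mu=\mathcal O(h^{6/7})$ and $\nu=\mathcal O(h^{2/7})$. Since $N=4p$, we get $\mu\nu^N=\mathcal O(h^p)$, and therefore

$$s=\nabla F(x)+\mathcal O\big(h^p(1+\|X\|)\big). \tag{3.5}$$

The same bounds give $\|V(t,X)\|\le C(1+\|X\|)$ on the time interval, with $C$ independent of small $h$. By the discrete Gronwall inequality, all iterates and stages stay bounded up to time $t_{\rm end}$.

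Now compare one step of Algorithm 1 with one step of the same Runge-Kutta method applied to (3.1). By (3.5) and induction on the stages, their $(x,z)$ components differ by $\mathcal O(h^{p+1})$. The second step has local error $\mathcal O(h^{p+1})$, which proves (i). The flow of (3.1) over a time $h$ has Lipschitz constant $1+\mathcal O(h)$. Summing the local errors proves (ii). ∎

### 3.2 Steady states

From now on we rescale time so that $T=1$. The substitutions

$$(t,h,\sigma)\mapsto(t,h,\sigma)/T,\qquad(\mu,\nu)\mapsto(\mu,\nu)/T^2,\qquad(\varphi,c)\mapsto T^2(\varphi,c) \tag{3.6}$$

leave $x_k$, $z_k$ and the points $y_\varphi$ unchanged. Theorems are stated in the original units, and proofs use the rescaled ones. Put $\xi=h/\sqrt\mu$. Assumption 3.1 gives

$$h=\varepsilon\mu,\qquad\sqrt\mu=\varepsilon\nu,\qquad\mu\le\nu\le1,\qquad\sqrt\mu\le\sigma\le1,\qquad\xi=\varepsilon\sqrt\mu\le\varepsilon\sigma. \tag{3.7}$$

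In the proofs, the constants in $\lesssim$ and $\mathcal O(\cdot)$, and those denoted by $C$, depend only on the Runge-Kutta coefficients. Define the velocity and the residual by

$$v=(z-x)/\sigma,\qquad\varrho=(v,\sqrt\nu\,\delta,\sqrt\mu\,e),\qquad\rho=\|\varrho\|.$$

By (2.2), $\|s\|\lesssim\rho/\sqrt\mu$. Also, $\rho=0$ if and only if $X=(x^\star,x^\star,c^\star)$ for a critical pair. Indeed, $e=\delta=0$ gives $c_\varphi=a_\varphi\in\partial\varphi(x)$ for $\varphi\in\{f,g\}$, and $c_w=\nabla w(x)$. Conversely, every $c_\varphi\in\partial\varphi(x)$ is fixed by $R^\varphi_\lambda(x,\cdot)$.

**Theorem 3.3.** *Let Assumption 3.1 hold. For every critical pair, $(x^\star,x^\star,c^\star)$ is fixed by every step of Algorithm 1. Conversely, if the iterates converge, then their limit has this form.*

*Proof.* The field $V$ vanishes wherever $\rho=0$, which gives the first claim.

For $t_k\ge t_*$ we have $\sigma=1$, and each step applies the same continuous map. A limit $X$ is therefore a fixed point of this map, so its stages satisfy $\sum_j\beta_jV^j=0$.

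Use the norm $\|X\|_\circ=\|x\|/\sqrt\mu+\|z-x\|+\sqrt\nu\|c\|$. By (2.3), the map $X\mapsto\varrho$ is $\mathcal O(1)$-Lipschitz for this norm. The field $V$ is a linear function of $\varrho$, of norm $\mathcal O(\mu^{-1/2})$. Consequently

$$\max_j\|V^j\|_\circ\le2\max_j\|V^j-V^1\|_\circ\lesssim\xi\max_j\|V^j\|_\circ .$$

For small $\varepsilon_0$ this forces $V^1=0$, that is, $v=0$, $s=0$ and $\Pi\delta=0$.

All $\delta_\varphi$ thus equal one vector $\bar\delta$, and all $y_\varphi$ equal $x-\nu\bar\delta$. Taking $u=y_\varphi$ in (2.4) gives, for $\varphi\in\{f,g\}$,

$$\nu\langle c_\varphi,\bar\delta\rangle+\tfrac\nu2\|\delta_\varphi\|^2+\tfrac\mu2\|e_\varphi\|^2\le\nu\langle a_\varphi,\bar\delta\rangle .$$

The same inequality holds for $w$, because $a_w=c_w+\bar\delta$ and $e_w=0$. Summing, and using $c\in\mathcal C$ and $s=0$, we get $\delta=e=0$. Hence $\rho=0$. ∎

## 4 Nonsmooth Problems

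Throughout this section, Assumption 3.1 holds, $w$ is convex, and $(x^\star,c^\star)$ is a critical pair. Write $F^\star=F(x^\star)$. For a triple $y$, define the convex function

$$\Gamma(y)=\sum_\varphi\big(\varphi(y_\varphi)-\varphi(x^\star)-\langle c^\star_\varphi,y_\varphi-x^\star\rangle\big)\ge0 .$$

It is related to the objective by

$$\textstyle\sum_\varphi\varphi(y_\varphi)-F^\star=\Gamma(y)+\langle c^\star,\Pi y\rangle. \tag{4.1}$$

In the proofs we replace each $\varphi$ by $\varphi(x^\star+\cdot)-\varphi(x^\star)-\langle c_\varphi^\star,\cdot\rangle$. This subtracts $x^\star$ from $x$, $z$ and $y_\varphi$, and subtracts $c^\star$ from $a$, $b$ and $c$. It leaves $v$, $\delta$, $e$ and $s$ unchanged. We may therefore assume that $x^\star=0$, $c^\star=0$ and $\varphi\ge0=\varphi(0)$, and we define $U$ with these functions.

### 4.1 A discrete energy inequality

Put $W=U-\nu\langle c,\delta\rangle$. Summing (2.4) with $u=0$ gives

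$$\Gamma(y)+\tfrac\nu2\|\delta\|^2+\tfrac\mu2\|e\|^2\ \le\ W\ \le\ \langle x,s\rangle-\nu\langle c,\delta\rangle. \tag{4.2}$$

Our Lyapunov function adds kinetic and dual terms to that of [2]:

$$\mathcal E=\tfrac12\|z\|^2+\tfrac\sigma2\|z-x\|^2+2\nu\|c\|^2+A(\sigma)U,\qquad A(\sigma)=\sigma^2+\sigma^3 .$$

We have $\sigma^2\le A\le2$, $\nu\|\delta\|^2\le2W$ and $|\langle c,\delta\rangle|\le\frac34\|c\|^2+\frac13\|\delta\|^2$. These give

$$\mathcal E\ge\tfrac12\|z\|^2+\tfrac{\sigma^3}2\|v\|^2+\tfrac\nu2\|c\|^2+\tfrac{\sigma^2}3W. \tag{4.3}$$

Consider one step of the algorithm. Plain symbols refer to its start, and a superscript $j$ refers to stage $j$. A superscript $+$ refers to its end, which we count as stage $S+1$, with $\alpha_{S+1,l}=\beta_l$ and $\tau_{S+1}=1$.

**Lemma 4.1.** *For $j=1,\dots,S+1$ we have $\sigma\le\sigma^j\le(1+\xi)\sigma$ and $\rho/2\le\rho^j\le2\rho$. Moreover,*

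$$\|x^j-x\|\lesssim h\rho,\qquad\|z^j-z\|\lesssim\xi\sigma\rho,\qquad\sqrt\nu\|c^j-c\|\lesssim h\sigma\rho, \tag{4.4}$$

$$\|\varrho^j-\varrho\|\lesssim\xi\rho,\qquad\|s^j-s\|\lesssim\varepsilon\rho, \tag{4.5}$$

$$U^j=U+\mathcal O(\xi\rho^2),\qquad U^+=U+h\langle v,s\rangle+\mathcal O(\varepsilon h\rho^2). \tag{4.6}$$

*Proof.* The bound on $\sigma^j$ follows from $h=\xi\sqrt\mu\le\xi\sigma$. Let $\bar\rho=\max_j\rho^j$. The stage equations and $\|s^l\|\lesssim\bar\rho/\sqrt\mu$ give (4.4) with $\bar\rho$ in place of $\rho$. The identity

$$\sigma(v^j-v)=(z^j-z)-(x^j-x)-(\sigma^j-\sigma)v^j$$

then gives $\|v^j-v\|\lesssim\xi\bar\rho$. By (2.3) and (3.7),

$$\|b^j-b\|+\|\delta^j-\delta\|\lesssim h\bar\rho/\nu,\qquad\|a^j-a\|+\|e^j-e\|\lesssim h\bar\rho/\mu=\varepsilon\bar\rho .$$

Hence $\|\varrho^j-\varrho\|\le C\xi\bar\rho$. Choose $\varepsilon_0$ so that $C\xi\le1/3$. Then $\bar\rho\le3\rho/2$ and $\rho^j\ge\rho/2$, and (4.4) and (4.5) follow.

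To prove (4.6), regard $U$ as a function of independent variables $x$, $b_f$ and $b_g$. Its partial gradients are $s$, $\mu e_f$ and $\mu e_g$. The gradients of $f_\mu$, $g_\mu$ and $w$ are $\mu^{-1}$-Lipschitz, so

$$|U^j-U-\langle s,x^j-x\rangle|\lesssim\mu\|e\|\|b^j-b\|+\frac{\|x^j-x\|^2}\mu+\mu\|b^j-b\|^2\lesssim\Big(\frac{\sqrt\mu}\nu+\frac h\mu\Big)h\rho^2=2\varepsilon h\rho^2 .$$

This is where the separation of scales is used. Finally, $|\langle s,x^j-x\rangle|\lesssim\xi\rho^2$. Also $x^+-x=hv+\mathcal O(h\xi\rho)$ and $\xi\|s\|\lesssim\varepsilon\rho$. These bounds give (4.6). ∎

**Proposition 4.2.** *Every step satisfies $\mathcal E^+\le(1+Ch)\mathcal E$. Every step that starts at a time $t_k\ge t_*$ satisfies*

$$\mathcal E^+\le\mathcal E-\frac h2\sum_j\beta_j\big(W^j+\|v^j\|^2\big)\le\mathcal E-\frac h{16}\rho^2. \tag{4.7}$$

*Proof.* We first keep the weight $\sigma$ in $\mathcal E$ frozen. Write $\mathcal R$ for any term of size $\mathcal O(\varepsilon h\sigma^2\rho^2)$. Lemma 4.1 and (3.7) give

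$$(\sigma^j)^2\langle v^j,s^j\rangle=\sigma^2\langle v,s\rangle+\mathcal O(\varepsilon\sigma^2\rho^2),\qquad\sigma^js^j+v^j=\sigma s+v+\mathcal O(\varepsilon\sigma\rho). \tag{4.8}$$

Since $z^+-z=-h\sum_j\beta_j\sigma^js^j$,

$$\tfrac12\|z^+\|^2-\tfrac12\|z\|^2=-h\sum_j\beta_j\sigma^j\langle z^j,s^j\rangle+h\sum_j\beta_j\sigma^j\langle z^j-z,s^j\rangle+\tfrac12\|z^+-z\|^2 .$$

The last two terms are $\mathcal R$, by (4.4) and $\xi^2=\varepsilon h$. Insert $z^j=x^j+\sigma^jv^j$ and use (4.8). Treating the other parts of $\mathcal E$ in the same way, we obtain

$$\begin{aligned}
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2&=-h\textstyle\sum_j\beta_j\sigma^j\langle x^j,s^j\rangle-h\sigma^2\langle v,s\rangle+\mathcal R,\\
\tfrac\sigma2\|z^+-x^+\|^2-\tfrac\sigma2\|z-x\|^2&=-h\sigma^3\langle v,s\rangle-h\sigma^2\|v\|^2+\mathcal R,\\
2\nu\|c^+\|^2-2\nu\|c\|^2&=h\textstyle\sum_j\beta_j\sigma^j\nu\langle c^j,\delta^j\rangle+\mathcal R,\\
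A(\sigma)(U^+-U)&=h(\sigma^2+\sigma^3)\langle v,s\rangle+\mathcal R.
\end{aligned}$$

The second line uses that the increment of $z-x$ is $-h\sum_j\beta_j(\sigma^js^j+v^j)$, which has size $\mathcal O(\xi\sigma\rho)$. The third uses $c^j\in\mathcal C$, and the fourth is (4.6).

The terms $\langle v,s\rangle$ cancel in the sum. Since $\beta_j\ge0$, we may apply (4.2) at each stage. With the weight frozen, the change of $\mathcal E$ is therefore at most

$$-h\sum_j\beta_j\sigma^jW^j-h\sigma^2\|v\|^2+C\varepsilon h\sigma^2\rho^2. \tag{4.9}$$

*Steps with $t_k\ge t_*$.* Here all $\sigma^j$ equal one, so (4.9) bounds $\mathcal E^+-\mathcal E$. By Lemma 4.1 and (4.2),

$$\|v\|^2=\|v^j\|^2+\mathcal O(\varepsilon\rho^2),\qquad W^j+\|v^j\|^2\ge(\rho^j)^2/2\ge\rho^2/8 .$$

For small $\varepsilon_0$ this proves (4.7).

*General steps.* By (4.4)–(4.6), $W^j=W+\mathcal O(\xi\rho^2+\xi\sqrt\nu\|c\|\rho)$. Since $\sigma^j\ge\sigma$, $W^j\ge0$ and $\xi\le\varepsilon\sigma$, the quantity (4.9) is at most

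$$-h\sigma W-h\sigma^2\|v\|^2+C\varepsilon h\big(\sigma^2\rho^2+\nu\|c\|^2\big). \tag{4.10}$$

It remains to change the weight from $\sigma$ to $\sigma^+\le\sigma+h/2$. The second term of $\mathcal E$ increases by at most

$$\tfrac h4\|z^+-x^+\|^2=\tfrac h4\sigma^2\|v\|^2+\mathcal R .$$

Since $h\le\sigma^2$, we have $0\le A(\sigma^+)-A(\sigma)\le h\sigma+Ch\sigma^2$. Also $U^+\le W+\nu\|c\|\|\delta\|+C\xi\rho^2$, and this upper bound is nonnegative. So the last term of $\mathcal E$ increases by at most

$$h\sigma W+Ch\big(\sigma^2W+\sigma\nu\|c\|\|\delta\|\big)+\mathcal R .$$

Add both increments to (4.10). The terms $h\sigma W$ cancel. By (4.3), each of $\sigma^2W$, $\nu\|c\|^2$ and $\sigma\nu\|c\|\|\delta\|$ is $\mathcal O(\mathcal E)$. Since $\rho^2\le\|v\|^2+2W$, we arrive at

$$\mathcal E^+-\mathcal E\le Ch\mathcal E-\big(\tfrac34-C\varepsilon\big)h\sigma^2\|v\|^2 .$$

The last term is nonpositive for small $\varepsilon_0$. ∎

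### 4.2 Convergence and rates

**Theorem 4.3.** *Let Assumptions 1.1 and 3.1 hold, let $w$ be convex, and suppose that a critical pair exists. For either damping and every initial state, the iterates of Algorithm 1 converge to $(x_\infty,x_\infty,c_\infty)$, where $(x_\infty,c_\infty)$ is a critical pair. In particular, $x_\infty$ minimizes $F$.*

*Proof.* By (4.7) and (4.3), the iterates are bounded and $\rho_k\to0$. By continuity, a cluster point has $\rho=0$, so it comes from a critical pair. Define $\mathcal E$ with this pair. For $\sigma=1$, the function $\mathcal E$ is continuous and vanishes at the cluster point. It is eventually nonincreasing along the iterates, so $\mathcal E_k\to0$. Convergence follows from (4.3). ∎

The iterate $x_k$ need not lie in $\operatorname{dom}F$. We therefore measure the error at the triples $y$ of (2.2), whose components lie in the domains of the respective terms.

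Let $y_k$ be the triple at the start of step $k$, and let $y_k^j$ be the triple at its stage $j$. Let $k_*$ be the first index with $t_{k_*}\ge t_*$. For $k\ge1$, the output is

$$\hat y_k=y_k\quad\text{if }t_k\le2t_{k_*},\qquad\quad\hat y_k=\frac1{k-k_*}\sum_{l=k_*}^{k-1}\sum_j\beta_jy_l^j\quad\text{otherwise.}$$

For constant damping this is always the average. The *consensus error* is $\|\Pi\hat y_k\|$, and the *objective error* is

$$\Delta_k=\Big|\sum_\varphi\varphi(\hat y_{k,\varphi})-F^\star\Big|.$$

Finally, put

$$B=\tfrac12\|z_0-x^\star\|^2+\tfrac12\|z_0-x_0\|^2+2\sigma(t_0)^2\big(F(x_0)-F^\star\big)+2\nu T^2\|c_0-c^\star\|^2 .$$

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, let $F(x_0)<\infty$. The following hold for all $k\ge1$.*

*(i) For constant damping, with $C$ depending only on the Runge-Kutta coefficients,*

$$\|\Pi\hat y_k\|\le\frac{C\sqrt{\nu B}}{t_k},\qquad\Delta_k\le\frac{CrB}{t_k}+\|c^\star\|\,\|\Pi\hat y_k\|.$$

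*(ii) For decaying damping, $B$ does not depend on $h$. With $C'$ depending only on the Runge-Kutta coefficients, $r$ and $\varepsilon$,*

$$\|\Pi\hat y_k\|\le\frac{C'h^{1/7}\sqrt B}{t_k},\qquad\Delta_k\le C'B\Big(\frac1{t_k^2}+\frac{h^{1/7}}{t_k}\Big)+\|c^\star\|\,\|\Pi\hat y_k\|.$$

*Proof.* Taking $u=x_0$ in (2.4) shows that $\mathcal E_0\le B$. For constant damping, (4.7) gives $\mathcal E_k\le\bar B\equiv B$. For decaying damping, $k_*h\le r$ in rescaled time, so Proposition 4.2 gives $\mathcal E_k\le\bar B\equiv e^{Cr}B$.

Suppose first that $t_k\le2t_{k_*}$, which occurs only for decaying damping. Then $\sigma(t_k)\ge t_k/(2r)$. We have $\Pi y=-\nu\Pi\delta$, so (4.2) and (4.3) give

$$\Gamma(y_k)\le\frac{3\bar B}{\sigma(t_k)^2},\qquad\|\Pi y_k\|\le\frac{\sqrt{6\nu\bar B}}{\sigma(t_k)} .$$

These bounds are invariant under the rescaling (3.6).

Now suppose that $t_k>2t_{k_*}$, so that $t_k-t_{k_*}\ge t_k/2$. Summing (4.7) and using (4.2) and convexity gives $\Gamma(\hat y_k)\le2\bar B/(t_k-t_{k_*})$. Summing the updates of $c$ gives

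$$\Pi\hat y_k=-\frac{4\nu(c_k-c_{k_*})}{t_k-t_{k_*}},$$

and $\nu\|c_l\|^2\le2\bar B$ for all $l$, by (4.3). In the original units these bounds become

$$\Gamma(\hat y_k)\le\frac{4\bar B}{Tt_k},\qquad\|\Pi\hat y_k\|\le\frac{16\sqrt{2\nu\bar B}}{t_k}.$$

Apply (4.1) in both cases. For constant damping, $T=1/r$. For decaying damping, $T=h^{-1/7}$ and $\nu T^2=\varepsilon^{-3/2}$. ∎

**Theorem 4.5.** *Under the hypotheses of Theorem 4.4, use constant damping. Suppose also that $\nabla f$ is $L$-Lipschitz and that $F$ is $m$-strongly convex; $g$ may be nonsmooth. Then*

$$\|x_k-x^\star\|^2\le4B\exp\big(-\kappa\min\{r,m/r\}\,t_k\big),$$

*where $\kappa>0$ depends only on the Runge-Kutta coefficients.*

*Proof.* We first show that, at every state,

$$\nu\|c\|^2\lesssim W,\qquad\|x\|^2\lesssim(1+1/m)W. \tag{4.11}$$

By (2.5) and the definition of $\ell$, for all $u$,

$$f(u)\ge f(y_f)+\langle b_f,u-y_f\rangle-\tfrac\nu2\|\delta_f\|^2 .$$

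Take $u=y_f+\nu(b_f-\nabla f(y_f))$ and bound $f(u)$ by the descent lemma. Since $\nu L\le1$, this yields $\|b_f-\nabla f(y_f)\|\le\|\delta_f\|$. The same bound for $w$ follows directly from $\nu L\le1$.

For $\varphi\in\{f,w\}$, nonnegativity and smoothness give $\|\nabla\varphi\|^2\le2L\varphi$. Hence

$$\nu\|c_\varphi\|^2\le8\nu\|\delta_\varphi\|^2+4\varphi(y_\varphi)\lesssim W .$$

Together with $c_g=-c_f-c_w$, this proves the first bound in (4.11).

For the same two functions, $\varphi(y_g)\le2\varphi(y_\varphi)+L\|y_g-y_\varphi\|^2\lesssim W$. Therefore $\frac m2\|y_g\|^2\le F(y_g)\lesssim W$. Since $x=y_g+\nu\delta_g$ and $\nu\le1$, the second bound in (4.11) follows.

By Lemma 4.1, the inequality $U^j\lesssim W^j+\nu\|c^j\|^2$, and (4.11), every stage satisfies

$$\mathcal E\lesssim\|z^j\|^2+\nu\|c^j\|^2+W^j+\rho^2\lesssim(1+1/m)\big(W^j+\|v^j\|^2\big).$$

So (4.7) gives $\mathcal E^+\le(1-\kappa h\min\{1,m\})\mathcal E$. Finally, $\|x\|^2\le4\mathcal E$ by (4.3). Undoing the rescaling replaces $m$ by $m/r^2$ and $t_k$ by $rt_k$. ∎

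## 5 Final Remarks

The first-order integrators of [1] for the accelerated gradient flow can be replaced by integrators of any order that use the same oracles. These preserve steady states and, on convex problems with a critical pair, converge even when both proximal terms are nonsmooth.

The gain is in order of accuracy and in guaranteed convergence. We do not claim a better oracle complexity for minimization: with the Runge-Kutta method of Section 1.2 a step costs $\mathcal O(p^3)$ proximal evaluations, and the admissible step sizes are small. The order is proved only for smooth problems and on finite time intervals. The exponent $1/7$ comes from our choice of parameters and is not claimed to be sharp. The lower bound of [13] leaves room for a term as small as $h/t$, and we leave open whether a scheme of this kind can attain it at high order.
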